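# THE SMOOTHED COMPLEXITY OF THE ACCELERATED (LAZY) GREEDY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract :**

The accelerated greedy algorithm (AG) of Minoux, now called lazy greedy, may need on the order of $nk$ evaluations of a set function to select $k$ elements out of $n$. In practice it needs far fewer. We bound this number when the instance is arbitrary but each element carries some random noise of its own. A parameter $\Phi\ge1$ measures the range of the gains relative to this noise.

For submodular functions, (AG) makes $O(n\Phi\log(1+k/\Phi))$ evaluations in expectation, with an exponential tail. For $\Phi\ge 9$ and $k\le n/2$, this is optimal up to a constant among all algorithms that compute a greedy solution of every submodular function, even if they are randomized and evaluate arbitrary sets.

For arbitrary set functions with independent additive noise, (AG), stopped when no stored gain is positive, makes $O(nk^{1/3}\Phi^{2/3})$ evaluations in expectation. This is tight when $n\ge4k^2$ and $\Phi\le k/27$. The upper bounds apply to Minoux's center location and optimum network problems with perturbed fixed costs.

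## I - INTRODUCTION

The greedy algorithm is the basic method for maximizing a submodular function [2], and it is usually run in the accelerated form introduced by MINOUX [1]. The last computed gain of each element is stored, and only the largest stored gain is brought up to date. Minoux observed two or three evaluations per step on network problems with about 500 edges, where the standard algorithm makes several hundred. Large savings have since been reported in outbreak detection [3], sensor selection [4] and determinantal inference [5].

Minoux also noted that he had no theoretical counterpart to these experiments, since in the worst case nothing is saved. For instance, if $f(S)$ is a strictly concave function of $|S|$, every gain is recomputed at every step. When the gains are integers bounded by $W$, each element is evaluated $O(W)$ times, but this says little about real-valued data. Later work obtained nearly linear bounds by changing the algorithm, through thresholds [6] [8] or sampling [7]. Those methods keep the approximation ratio up to a small loss, but no longer return the greedy solution. We know of no earlier smoothed analysis of the original algorithm.

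We show here that the bad cases disappear under a perturbation of the data of the individual elements. Put

$$\Lambda=\Phi\log_2(1+k/\Phi),$$

where $\Phi$ is the smoothness parameter defined in section II. For example, when the fixed costs of a center location problem are perturbed by a relative amount $\sigma$, we have $\Phi=1/\sigma$, whatever the other data may be. There are three results.

- For submodular functions, (AG) makes at most $3n+\frac52 n\Lambda$ evaluations in expectation (section IV). For fixed $\Phi$, the factor $k$ of the standard algorithm thus becomes $\log k$.
- For $\Phi\ge9$ and $k\le n/2$, every algorithm that finds greedy solutions of all monotone submodular functions needs $\Omega(n\Lambda)$ expected evaluations on some perturbed instance (section V). The optimality theorem of [1] compares (AG) only with local algorithms. Here there is no restriction on the sets evaluated.
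- Without submodularity, and with independent additive noise, the expected number is $O(nk^{1/3}\Phi^{2/3})$, and the exponent $1/3$ cannot be lowered for large ground sets (section VI). This case includes the optimum network problem on which Minoux made his experiments. We also give the intermediate bound for nearly submodular functions.

Smoothed analysis is due to SPIELMAN and TENG [9]. The model of bounded densities, and the device of fixing all the noise except that of one element, come from BEIER, RÖGLIN and VÖCKING [10] [11]. We pass from products of expectations to a tail bound as in [12], and section V uses the block sensitivity argument of NISAN [13]. The new ingredients are two ways of counting the small decrements of a stored gain, and the constructions that match them.

## II - THE OPTIMAL SUBSET PROBLEM WITH PERTURBED DATA

Let $E$ be a set of $n$ elements and $f$ a set function on $E$. At most $k$ elements are to be selected. The case $k=n$ is the optimal subset problem (P) of [1]. We write $S+e$ for $S\cup\{e\}$ and $x_+$ for $\max(x,0)$.

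The standard greedy algorithm (SG) starts from $S=\emptyset$ and repeatedly adds an element of largest *score* $\delta(S,e)$. It stops when $|S|=k$ or no score is positive, and its output is a *greedy solution*. Ordinarily the score is the gain

$$\delta(S,e)=f(S+e)-f(S).$$

To cover other selection rules, we allow any scores $\delta(S,e)\in\mathbb R\cup\{-\infty\}$, defined for $e\notin S$. Computing one score counts as one evaluation. The scores are *diminishing* if

$$\delta(A,e)\le\delta(B,e)\qquad\text{for } B\subset A,\ e\notin A. \tag{1}$$

For ordinary gains, (1) is the submodularity of $f$.

Now let the scores be random. Denote by $\mathcal F_e$ the $\sigma$-field generated by the scores in which $e$ plays no part, that is, the $\delta(S,e')$ with $e\notin S+e'$. For $\Phi\ge1$, the instance is called **$\Phi$-smooth** if there are constants $L_e>0$ such that, for every $e$:

**(S1)** $\delta(\emptyset,e)\le L_e$;

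**(S2)** for every $S\not\ni e$, the conditional law of $\delta(S,e)$ given $\mathcal F_e$ has, on $(0,\infty)$, a density at most $\Phi/L_e$.

Nothing is assumed about the joint law of the different scores of one element.

The instance is **additive** if $\delta(S,e)=\delta_0(S,e)+\xi_e$, where $\delta_0$ is fixed, the $\xi_e$ are independent, $\xi_e$ has density at most $\Phi/L_e$, and (S1) holds. An additive instance is $\Phi$-smooth. For ordinary gains it corresponds to $f(S)=f_0(S)+\sum_{e\in S}\xi_e$.

**Example 1 : center location [1].**

Center $e$ has a fixed cost $\alpha_e$, and serving customer $i$ from $e$ costs $\gamma_{ie}$. Put $\gamma(T)=\sum_i\min_{e\in T}\gamma_{ie}$, with $\gamma(\emptyset)=+\infty$. Since the empty solution is infeasible, we start with all centers open and let $S$ be the set of closed centers. The score is the saving

$$\delta(S,e)=\alpha_e-[\gamma(E-S-e)-\gamma(E-S)].$$

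The bracket is nonnegative and grows with $S$, so (1) holds. Let the $\alpha_e$ be independent and uniform on $[(1-\sigma)\bar\alpha_e,\bar\alpha_e]$, where $0<\sigma\le1$ and the $\bar\alpha_e>0$ are arbitrary. The instance is additive, with $L_e=\bar\alpha_e$ and $\Phi=1/\sigma$.

**Example 2 : the optimum network problem [1].**

Here $E$ is the edge set of a graph, and $S$ is the set of deleted edges. The score of $e$ is its fixed cost minus the increase of the shortest-path routing cost caused by its deletion. It is $-\infty$ if a required pair becomes disconnected. Property (1) may fail. With fixed costs perturbed as in example 1, the instance is additive with $\Phi=1/\sigma$, for any graph, lengths and requirements.

**Example 3 : the benefit-to-cost rule [3].**

Let $f$ be any monotone submodular function. Elements are chosen by their ratio of gain to cost $c_e$, as long as this ratio exceeds some $r>0$. Suppose that the $\ln c_e$ are independent and uniform on intervals of length $\sigma$, and that the initial ratios are at most $Rr$, with $R>1$. The scores

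$$\delta(S,e)=\ln\frac{f(S+e)-f(S)}{r\,c_e}$$

give the same run. They are diminishing and additive, with $\Phi=\max(1,\sigma^{-1}\ln R)$.

**Example 4 : Gaussian perturbation of feature vectors.**

Element $e$ is a vector $v_e=\bar v_e+\sigma z_e$ of $\mathbb R^d$. Here $\|\bar v_e\|\le1$, the $z_e$ are independent standard normal vectors, and $\sigma\le1/(\sqrt d+\sqrt{2\ln k})$. Consider either of the objectives

$$f(S)=\frac1\ell\sum_{i=1}^{\ell}\max_{e\in S}\langle p_i,v_e\rangle_+,\qquad f(S)=\ln\det\Big(I+\sum_{e\in S}v_ev_e^{T}\Big),$$

where the $p_i$ are fixed vectors of norm at most 1 and $f(\emptyset)=0$. The gain of $e$ is $G(v_e)$ in the first case and $\ln(1+G(v_e)^2)$ in the second, where respectively

$$G(v)=\frac1\ell\sum_i(\langle p_i,v\rangle-b_i)_+,\qquad G(v)^2=v^T\Big(I+\sum_{e'\in S}v_{e'}v_{e'}^T\Big)^{-1}v,$$

and $b_i\ge0$ is the current value of the $i$-th maximum. In both cases $G$ depends only on the vectors of $S$ and decreases as $S$ grows. Moreover $0\le G(v)\le\|v\|$, and $G(\lambda v)\ge\lambda G(v)$ for $\lambda\ge1$.

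Run the algorithm as long as $G$ exceeds some $r\in(0,1]$, using the score $Z(v_e)=\ln(G(v_e)/r)$. Fix the other vectors, and let $\lambda=\exp(u)$ with $u>0$. Since $Z(\lambda v)\ge Z(v)+u$,

$$\Pr[a<Z(v_e)\le a+u]\le\Pr[Z(v_e)\le a+u]-\Pr[Z(\lambda v_e)\le a+u].$$

The right side is at most the total variation distance between $\lambda v_e$ and $v_e$. Their relative entropy is

$$\frac d2(\lambda^2-1-2u)+\frac{(\lambda-1)^2\|\bar v_e\|^2}{2\sigma^2}.$$

By Pinsker's inequality the distance is at most $(\sqrt d+1/\sigma)u\le 2u/\sigma$ for small $u$. Subdividing intervals, we obtain (S2) with $L_e=\ln(2/r)$ and $\Phi=2\sigma^{-1}\ln(2/r)$.

Condition (S1) fails only if $\|v_e\|>2$, which has probability at most $1/k$ by Gaussian concentration. We shall see that this is enough.

## III - THE ACCELERATED GREEDY ALGORITHM

Each element $e$ has a *key* $\Delta(e)$. The key is *fresh* if $e$ has been evaluated at the current set, and *stale* otherwise.

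**Accelerated greedy algorithm (AG)**

(a) Set $S=\emptyset$ and $\Delta(e)=\delta(\emptyset,e)$ for all $e$. All keys are fresh.

(b) If $|S|=k$, or if no element of $E-S$ has a positive key, STOP. Otherwise take $e\in E-S$ with the largest key. Ties go to fresh keys, then to the lowest index.

(c) *Re-evaluation.* If the key of $e$ is stale, set $\Delta(e)\leftarrow\min\{\Delta(e),\delta(S,e)\}$, declare it fresh, and return to (b).

(d) *Selection.* If the key of $e$ is fresh, add $e$ to $S$, declare all keys stale, and return to (b).

For diminishing scores, (AG) returns a greedy solution [1]. We denote by $N$ the number of its evaluations, including the $n$ of step (a).

**Remark :** The minimum in (c) is only a convenience, since an element whose score has risen is selected at once in either case. The procedure printed in [1] recomputes the first selected element, and goes on re-evaluating after all keys have become nonpositive. For diminishing scores this adds at most $n+1$ evaluations and does not affect the solution. For other scores, our results concern the stopping rule (b).

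In a smooth instance, ties between positive keys of distinct elements have probability zero. Indeed, any two such keys occurring in a run are scores $\delta(S,e)$ and $\delta(S',e')$ with, say, $S\subset S'$. The first is $\mathcal F_{e'}$-measurable, and (S2) applies to the second. We discard this null event.

The *level* of a re-evaluation or selection is the key of the element when the operation begins. Keys never increase, so levels never increase. We write $g_1>g_2>\cdots$ for the levels of the selections, $S_t$ for the set of the first $t$ selected elements, and

$$S(\lambda)=\{\text{elements selected at levels}>\lambda\}\qquad(\lambda>0).$$

A superscript, as in $S^{E-e}(\lambda)$, refers to the run on another ground set, with the same $k$.

**Lemma 1 :** *The following hold for the run on any $E'\subset E$ and any $e\in E'$, whether or not the scores are diminishing.*

1) *Let $x_1,\dots,x_m$ be the levels of the re-evaluations of $e$. Then $m<k$, and $x_1=\delta(\emptyset,e)$ if $m\ge1$. The $i$-th re-evaluation takes place at the set $S(x_i)$. For $i<m$, the first selection after it has its level in $(x_{i+1},x_i)$, and*

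$$x_{i+1}=\delta(S(x_i),e). \tag{2}$$

2) *Until $e$ is selected, the operations on the other elements, and their levels, are those of the run on $E'-e$. If $e\notin S^{E'}(\lambda)$, then $S^{E'}(\lambda')=S^{E'-e}(\lambda')$ for all $\lambda'\ge\lambda$.*

**Proof :** 1) Selections before the $i$-th re-evaluation have levels greater than $x_i$, and later ones have levels at most $x_i$. So the current set is $S(x_i)$. A key becomes stale only through a selection. This gives $m<k$, and a selection of another element between any two re-evaluations of $e$. Its level is strictly between $x_{i+1}$ and $x_i$, as there are no ties. Hence $x_{i+1}<x_i$, and step (c) gives (2).

2) A re-evaluation of $e$ changes neither $S$ nor the other keys, which proves the first sentence. If $e$ is never selected, the two runs make the same selections. If $e$ is selected at a level at most $\lambda$, all other keys are then at most $\lambda$, and neither run makes a further selection at a level above $\lambda$. $\square$

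## IV - THE NUMBER OF EVALUATIONS IN THE SUBMODULAR CASE

**Theorem 1 :** *On a $\Phi$-smooth instance with diminishing scores,*

$$\mathbf E\,N\le3n+\tfrac52\,n\Lambda,$$

*and for every $u>0$,*

$$\Pr[N>3n+4n\Lambda+3uk]\le2^{1-u}.$$

An element is re-evaluated often only if its score stays just below the current level. By (S2), this is unlikely at any fixed level. However, the levels $x_i$ themselves depend on the noise of $e$, so (S2) cannot be applied at them. We use (1) to replace them by an integral over all levels.

Put $\eta_e=L_e/k$, and

$$h_e(\lambda,z)=\frac1{\eta_e+\lambda-z}\ \text{ if } 0<z\le\lambda,\qquad h_e(\lambda,z)=0\ \text{ otherwise.}$$

Define:

- $X_e(\lambda)=h_e(\lambda,\delta(S(\lambda),e))$ if $e\notin S(\lambda)$, and $0$ otherwise;
- $Y_e(t)=h_e(g_t,\delta(S_{t-1},e))$ if the run makes at least $t$ selections and $e\notin S_t$, and $0$ otherwise.

Finally, let

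$$U_e=\int_0^{L_e}X_e(\lambda)\,d\lambda,\qquad V_e=\eta_e\sum_{t=1}^kY_e(t).$$

Both lie in $[0,k]$, since $h_e\le1/\eta_e$.

**Lemma 2 :** *If the scores are diminishing, the number $m$ of re-evaluations of $e$ satisfies*

$$m\le2+\tfrac12\log_2(1+k)+\frac{U_e+V_e}{\ln2}.$$

**Proof :** We may assume $m\ge3$. Write $\eta=\eta_e$, and $u_i=\eta+x_i-x_{i+1}$ for $i<m$. By (S1), all the $x_i$ lie in $(0,L_e]$, so $\eta\le u_i\le(1+k)\eta$.

Let $i\le m-2$ and $x_{i+1}\le\lambda\le x_i$. Then $S(x_i)\subset S(\lambda)\subset S(x_{i+1})$, and $e$ belongs to none of these sets. By (1) and (2),

$$0<x_{i+2}\le\delta(S(\lambda),e)\le x_{i+1}\le\lambda.$$

Hence $X_e(\lambda)\ge1/(\eta+\lambda-x_{i+2})$. The interval $(x_{i+1},x_i)$ therefore contributes to $U_e$ at least

$$\ln\frac{u_i+u_{i+1}-\eta}{u_{i+1}}.$$

This interval also contains the level $g_t$ of a selection of another element, for which $Y_e(t)=X_e(g_t)$. That term contributes to $V_e$ at least

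$$\frac{\eta}{u_i+u_{i+1}-\eta}\ \ge\ \ln\frac{u_i+u_{i+1}}{u_i+u_{i+1}-\eta}.$$

The two contributions add up to at least

$$\ln\frac{u_i+u_{i+1}}{u_{i+1}}\ \ge\ \ln2+\frac12\ln\frac{u_i}{u_{i+1}},$$

by the inequality of arithmetic and geometric means. The intervals are disjoint and the last term telescopes. Thus

$$U_e+V_e\ge(m-2)\ln2-\tfrac12\ln(1+k).\qquad\square$$

**Lemma 3 :** *Let $\mu=\Phi\ln(1+k/\Phi)$. For every $Q\subset E$,*

$$\mathbf E\prod_{e\in Q}U_e\le\mu^{|Q|},\qquad \mathbf E\prod_{e\in Q}V_e\le\mu^{|Q|}.$$

**Proof :** Let the level $\lambda$ and the set $S\not\ni e$ be $\mathcal F_e$-measurable. The function $w\mapsto1/(\eta_e+w)$ decreases on $w\ge0$. Its integral against a density at most $\Phi/L_e$, of total mass at most 1, is largest when the mass fills $[0,L_e/\Phi]$. So (S2) gives

$$\mathbf E[h_e(\lambda,\delta(S,e))\mid\mathcal F_e]\le\frac{\Phi}{L_e}\int_0^{L_e/\Phi}\frac{dw}{\eta_e+w}=\frac{\mu}{L_e}. \tag{3}$$

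We claim that for any $E'\subset E$, any distinct $e_1,\dots,e_r\in E'$ and any fixed $\lambda_1,\dots,\lambda_r>0$,

$$\mathbf E\prod_{j=1}^rX^{E'}_{e_j}(\lambda_j)\le\prod_{j=1}^r\frac{\mu}{L_{e_j}}. \tag{4}$$

Number the elements so that $\lambda_r$ is the smallest level, and put $e=e_r$. The product vanishes unless $e\notin S^{E'}(\lambda_r)$. By Lemma 1, it is therefore at most

$$\Big(\prod_{j<r}X^{E'-e}_{e_j}(\lambda_j)\Big)\ h_e\big(\lambda_r,\delta(S^{E'-e}(\lambda_r),e)\big).$$

The whole run on $E'-e$ is $\mathcal F_e$-measurable. Applying (3), we obtain (4) by induction on $r$. Integrating (4) over the $\lambda_j$ proves the first inequality.

For the second, take fixed indices $t_1\le\dots\le t_r$ and again put $e=e_r$. The product $\prod_jY^{E'}_{e_j}(t_j)$ vanishes unless the first $t_r$ selections exist and avoid $e$. In that case these selections and their levels are those of the run on $E'-e$. The same induction gives (4) with $Y_{e_j}(t_j)$ in place of $X_{e_j}(\lambda_j)$. Now sum over the $t_j$ and use $k\eta_e=L_e$. $\square$

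**Proof of Theorem 1 :** We have $\mu=\Lambda\ln2$. Also $\log_2(1+k)\le\Lambda$, because $\Lambda$ increases with $\Phi$. By Lemma 2,

$$N\le3n+\tfrac12n\Lambda+\frac1{\ln2}\sum_e(U_e+V_e). \tag{5}$$

Lemma 3 with $|Q|=1$ gives the bound on $\mathbf E\,N$.

Since $2^x\le1+x$ on $[0,1]$, expanding the product and using Lemma 3 gives

$$\mathbf E\,2^{\sum_eU_e/k}\le\mathbf E\prod_e(1+U_e/k)\le(1+\mu/k)^n\le2^{n\Lambda/k}.$$

By Markov's inequality, $\sum_eU_e>n\Lambda+uk$ has probability at most $2^{-u}$. The same holds for $\sum_e V_e$. As $2/\ln2<3$, the tail bound follows from (5). $\square$

**Remark :** Lemma 2 uses (S1) only for the element being counted, and Lemma 3 does not use it. If (S1) fails for each element with probability at most $1/k$, the bound on $\mathbf E\,N$ increases by at most $n$, since $m<k$.

As a consequence, the expected number of evaluations is:

(a) at most $3n+\frac52(n/\sigma)\log_2(1+\sigma n)$ for center location (example 1);

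(b) $O\big(n(1+\sigma^{-1}\log R)\log(1+k)\big)$ for the benefit-to-cost rule (example 3);

(c) $O\big(n\sigma^{-1}\log(2/r)\log(1+k)\big)$ for both objectives of example 4.

## V - OPTIMALITY AMONG ALL ALGORITHMS

One might hope to remove the logarithm from Theorem 1, or to improve its dependence on $\Phi$, by evaluating sets that (AG) never considers. We show that neither is possible. As usual in smoothed analysis, the algorithm must be correct on every input, and only its cost is averaged over the noise.

**Theorem 2 :** *Let $\Phi\ge9$ and $1\le k\le n/2$. There is an additive instance with parameter $\Phi$, with uniform noise and with $f$ monotone and submodular, that has the following property.*

*Consider any randomized algorithm that accesses its input by evaluating arbitrary sets, and that returns a greedy solution with probability at least $2/3$ on every monotone submodular function. On this instance it makes at least $n\Lambda/2000$ evaluations in expectation.*

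**Proof :** We construct many modifications of $f$, supported on disjoint families of sets, each of which changes the greedy solution.

*The instance.* Put $\sigma=9/\Phi\le1$ and $\tau=\sigma/\sqrt k$. Split $E$ into $C$ and $D$, with $|C|=k$. For $T\subset E$ write $s=|T\cap C|$ and $r=|T\cap D|$, and define

$$f_0(T)=8s-\frac{s(s-1)}{2k}+\mathbf 1_{r\ge1}\,p_1(s)+\mathbf 1_{r\ge2}\,p_2(s),$$

$$p_1(s)=8-\tau-\frac{(1+\sigma)s}{k},\qquad p_2(s)=5-\frac sk.$$

Note that $p_1\ge5\ge p_2\ge4$. Let $f(T)=f_0(T)+\sum_{e\in T}\xi_e$, with the $\xi_e$ independent and uniform on $[0,\sigma]$. This instance is additive, with $L_e=9$.

*The modifications.* For $e\in D$ and integers $0\le t<k$ and $1\le R\le4k$, put $b(s)=(R-|s-t|)_+/k$ and

$$f'(T)=\begin{cases}f(T)+b(s)&\text{if } T\cap D=\{e\},\\ f(T)&\text{otherwise.}\end{cases}$$

We have $0\le b\le4$. The first differences of $b$ are at most $1/k$ in absolute value, and its second differences are at most $1/k$.

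The function $f'$ is submodular. To see this, consider $f'(T+a+a')-f'(T+a)-f'(T+a')+f'(T)$ for distinct $a,a'\notin T$.

- If $a,a'\in C$, then $f$ contributes $-1/k$ and the modification at most $1/k$.
- If $a\in C$ and $a'\in D$, then for $r\le1$ the function $f$ contributes at most $-1/k$ and the modification at most $1/k$. For $r\ge2$ both contribute $0$.
- If $a,a'\in D$, the expression is at most $p_2(s)-p_1(s)\le0$ for $r=0$. It is at most $b(s)-p_2(s)\le0$ for $r=1$, and it is $0$ for $r\ge2$.

The function $f'$ is also monotone. The gain of an element of $C$ is at least $3$. The gain of an element of $D$ is at least $p_1$, $p_2-b$ or $0$, according as $r=0$, $r=1$ or $r\ge2$. The same checks with $b=0$ apply to $f$ itself.

*The greedy solutions.* Let $\xi_{(1)}\ge\dots\ge\xi_{(k)}$ be the noise values on $C$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the empirical distribution function of $k$ independent samples differs somewhere from the true one by more than $x$ with probability at most $2\exp(-2kx^2)$. Taking $x=1/\sqrt k$, we find that with probability greater than $1/2$,

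$$|\xi_{(t+1)}-\sigma(1-t/k)|\le\tau\qquad(0\le t<k). \tag{6}$$

Assume (6). For $e\in D$ put $z_e=\sigma-\xi_e$, which is positive almost surely. When the $t$ best elements of $C$ have been selected, the best gain in $C$ is $8-t/k+\xi_{(t+1)}$, and the gain of $e$ is $p_1(t)+\xi_e$. The first exceeds the second by an amount in $[z_e,z_e+2\tau]$. So $C$ is the only greedy solution of $f$.

Now take $R=R_e=\lfloor k(z_e+2\tau)\rfloor+1\le4k$, so that $b(t)>z_e+2\tau$. A greedy run on $f'$ that has selected only elements of $C$ in its first $t$ steps must select $e$ next. So $C$ is not a greedy solution of $f'$.

*The count.* The algorithm outputs $C$ with probability at least $2/3$ on $f$, and at most $1/3$ on $f'$. With the same random choices, its two runs agree until it evaluates a set on which $f$ and $f'$ differ. On input $f$, it therefore evaluates such a set with probability at least $1/3$.

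Let $e$ range over $D$, and let $t$ range over the multiples of $2R_e$ in $[0,k)$. The corresponding modifications have disjoint supports. For each $e$ their number is at least

$$\frac{k}{2R_e}\ge\frac1{2(z_e+2\tau+1/k)}.$$

The variable $z_e$ is uniform on $[0,\sigma]$ and independent of (6). With $w=k\sigma\le k$, the expectation of the right side is

$$\frac1{2\sigma}\ln\Big(1+\frac1{2/\sqrt k+1/w}\Big)\ \ge\ \frac1{2\sigma}\ln\Big(1+\frac{\min(w,\sqrt w)}3\Big)\ \ge\ \frac{\ln(1+w)}{12\sigma}.$$

The last step uses $(1+x/3)^6\ge(1+x)^2$. The expected number of evaluations is thus at least

$$\frac13\cdot\frac12\cdot\frac n2\cdot\frac{\Phi}{108}\ln(1+9k/\Phi)\ \ge\ \frac{n\Lambda}{2000}.\qquad\square$$

**Remark :** The result extends to problem (P), which has no bound on the cardinality. Take $k=\lfloor n/2\rfloor$ in the construction and subtract $(7-\tau)|T|$ from every function. Under (6), the greedy gains in $C$ remain positive, and no element has a positive gain for $f$ at $C$. The proof is otherwise unchanged, for algorithms correct on all submodular functions. For $\Phi\ge9$, the smoothed complexity of finding a greedy solution of a submodular problem (P) is therefore $\Theta(n\Phi\log(1+n/\Phi))$, and (AG) attains it.

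## VI - FUNCTIONS WHICH ARE NOT SUBMODULAR

The optimum network problem is described in [1] as only close to submodular. On such problems (AG) need not return a greedy solution, but we can still bound its cost. Say that the instance has *defect* $\varepsilon$ if

$$\delta(A,e)\le\delta(B,e)+\varepsilon L_e\qquad\text{for } B\subset A,\ e\notin A.$$

The value $\varepsilon=\infty$ means that nothing is assumed. Put

$$\kappa=k\min(\varepsilon,1/\Phi).$$

**Theorem 3 :** *On every additive instance,*

$$\mathbf E\,N\le3n+84\,nk^{1/3}\Phi^{2/3}. \tag{7}$$

*On an additive instance of defect $\varepsilon$,*

$$\mathbf E\,N=O\big(n\Lambda+n\Phi\kappa^{1/3}\big). \tag{8}$$

**Proof :** Fix $e$ and the noise of all the other elements, and scale the scores so that $L_e=1$. Then $\xi=\xi_e$ has density at most $\Phi$.

In this proof $S(\lambda)$, $S_t$ and $g_t$ refer to the run on $E-e$, which is now fixed. By part 2 of Lemma 1, part 1 remains valid with this meaning. Put

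$$a_t=\delta_0(S_t,e),\qquad P_t=\{\lambda\in(0,1]:S(\lambda)=S_t\}.$$

If $i<m$ and $x_i\in P_t$, then

$$x_{i+1}=a_t+\xi\qquad\text{and}\qquad x_{i+1}<g_{t+1}<x_i. \tag{9}$$

We classify the indices $i\le m-2$ by the double decrement $d_i=x_i-x_{i+2}>0$. Since $\sum_i d_i\le2$, at most $2/y$ indices have $d_i>y$. For $0<y\le1$, let $m(y)$ be the number of indices with $y/2<d_i\le y$.

Call an integer $j$ *active* if one of these $m(y)$ indices has $x_i\in((j-1)y,jy]$. Each $j$ accounts for at most two indices of each parity. So $m(y)$ is at most four times the number of active $j$. We bound this number in two ways.

*First bound.* Put $W_j=((j-2)y,jy]$. For an integer $c$, let

$$T_{jc}=\{t:\ g_{t+1}\in W_j,\ \ (j-c-3)y<a_t\le(j-c)y\},\qquad H_{jc}=W_j\cap\bigcup_{t\in T_{jc}}P_t.$$

Write $n_{jc}=|T_{jc}|$, and let $w_{jc}$ be the length of $H_{jc}$. Each point lies in two of the $W_j$, and for a given $j$ each $t$ belongs to at most three of the $T_{jc}$. Hence

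$$\sum_{j,c}n_{jc}\le6k,\qquad\sum_{j,c}w_{jc}\le6.$$

Suppose that $j$ is active through the index $i$, and that $cy\le\xi<(c+1)y$. Then $x_i,x_{i+1},x_{i+2}$ all lie in $W_j$. Let $x_i\in P_t$ and $x_{i+1}\in P_{t'}$. Applying (9) to $i$ and to $i+1$ shows that both $t$ and $t'$ belong to $T_{jc}$. In particular, $a_t+\xi=x_{i+1}\in H_{jc}$.

Thus $\xi$ lies in one of $n_{jc}$ fixed translates of $H_{jc}$, as well as in a fixed interval of length $y$. This has probability at most

$$\Phi\min(y,n_{jc}w_{jc})\le\Phi\sqrt{y\,n_{jc}w_{jc}}.$$

Summing over $j$ and $c$ with the Cauchy–Schwarz inequality gives

$$\mathbf E\,m(y)\le24\,\Phi\sqrt{ky}. \tag{10}$$

Take $y_0=(k\Phi^2)^{-1/3}$ and sum (10) over $y=y_0,y_0/2,y_0/4,\dots$ We obtain

$$\mathbf E\,m\le2+2/y_0+82\,\Phi\sqrt{ky_0}=2+84\,k^{1/3}\Phi^{2/3},$$

which proves (7).

*Second bound.* Let $\varepsilon$ be finite, and let $j$ be active through $i$. Since $S(jy)\subset S(x_i)$,

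$$\delta(S(jy),e)\ge x_{i+1}-\varepsilon>(j-2)y-\varepsilon.$$

On the other hand, the first of $x_1,x_2,\dots$ that is at most $jy$ is a score of $e$ at a subset of $S(jy)$. So $\delta(S(jy),e)\le jy+\varepsilon$. These two inequalities confine $\xi$ to a fixed interval of length $2(y+\varepsilon)$. There are at most $\lceil1/y\rceil\le2/y$ possible values of $j$, whence

$$\mathbf E\,m(y)\le16\,\Phi(1+\varepsilon/y). \tag{11}$$

It remains to prove (8). If $\Phi>k$, it follows from $N\le nk\le n\Lambda$. If $\varepsilon\ge1/\Phi$, it follows from (7). Otherwise, use the scales $y=2^{-l}/\Phi$ for $l\ge0$, and put

$$y^*=\max\big(1/k,(\varepsilon^2/k)^{1/3}\big).$$

At most $2\Phi$ indices have $d_i>1/\Phi$. By (10), the scales $y\le y^*$ contribute $O(\Phi+\Phi(\varepsilon k)^{1/3})$. By (11), the others contribute $O(\Phi+\Phi\log(k/\Phi)+\Phi\varepsilon/y^*)$. Since $\varepsilon/y^*\le(\varepsilon k)^{1/3}$ and $\Phi\le\Lambda$, we obtain (8). $\square$

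For the optimum network problem with $n$ edges (example 2), (AG) thus makes $O(n^{4/3}\sigma^{-2/3})$ evaluations in expectation, on every graph.

We finally show that the cube root cannot be avoided in general.

**Theorem 4 :** *Let $\Phi\ge1$, $\kappa\ge27$ and $n\ge4k^2$. There is an additive instance of defect $\varepsilon$, given by a set function with uniform noise, on which (AG) makes $\Omega(n\Phi\kappa^{1/3})$ evaluations in expectation.*

**Proof :** Half of the elements serve as a clock, so that the size of the current set reveals the current level. The noise of each other element is viewed as a number with three digits. Its key always records the first digit, and records the second and third alternately. In this way all the keys can descend in small steps.

*The instance.* Put

$$q=\lfloor\kappa^{1/3}/3\rfloor,\qquad M=3q^3,\qquad b_i=k-M-1-5q^2i.$$

Then $q\ge1$ and $M\le\kappa/9\le k/(9\Phi)$. Let $I$ be the largest $i$ with $b_i\ge2$. Since $k\ge27$,

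$$I+1\ge\frac{k-M-3}{5q^2}\ge\frac k{7q^2}.$$

We define a function $\psi$ on the integers. For $0\le i<I$ and $c,h\in\{0,\dots,q-1\}$, its values on *row* $i$ are as follows, $j$ being an integer.

| row | argument $v$ | value $\psi(v)$ |
|---|---|---|
| $i=0$ | $b_0+3q^2c+3qh+j$, with $0\le j<3q$ | $b_1+5qc-3q^2c-3qh$ |
| $i$ odd | $b_i+5qc+j$, with $-1\le j\le3q$ | $b_{i+1}+3c-3q^2c-j$ |
| $i\ge2$ even | $b_i+3qh+3c+j$, with $-1\le j\le1$ | $b_{i+1}+5qc-3q^2c-3qh$ |

The arguments of row 0 are $b_0,\dots,k-2$. Those of row $i\ge1$ are distinct and lie in $[b_i-1,\ b_i+5q^2-2]$. So the definition is consistent. For every other $v$, put $\psi(v)=v-M-1$. In particular $\psi(k)=b_0$. In all cases,

$$v-13q^3\le\psi(v)\le v-1. \tag{12}$$

Split $E$ into $C$ and $D$ with $|C|=\lceil n/2\rceil$. With $s=|T\cap C|$ and $r=|T\cap D|$, let

$$f_0(T)=\sum_{t=0}^{s-1}(k-t)+\mathbf 1_{r\ge1}\,\psi(k-s)-K(r-1)_+,$$

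where $K$ is so large that $-K\le\psi(k-s)$ for all $0\le s\le|C|$. The noise is uniform on $[-k/\Phi,0]$ for elements of $C$, and uniform on $[M-1-k/\Phi,\ M-1]$ for elements of $D$. The instance is additive, with $L_e=k$.

By (12), enlarging a set raises the gain of an element of $D$ by at most $13q^3$. The gain of an element of $C$ is

$$k-s+\xi_e+\mathbf 1_{r\ge1}\big(\psi(k-s-1)-\psi(k-s)\big),$$

so it rises by at most $26q^3+1$. Both amounts are at most $27q^3\le\varepsilon k$. Hence the instance has defect $\varepsilon$.

*The clock.* The number of elements of $C$ with noise above $-1$ is binomial, with mean at least $2k$. By Chebyshev's inequality it is at least $k$ with probability at least $1/2$. Assume this. The function is submodular on $C$, so the run on $C$ alone makes $k$ selections, at levels

$$g_{t+1}\in(k-t-1,\ k-t].$$

For $0<x\le k$, the integer $v(x)=k-|S^C(x)|$ therefore satisfies

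$$|v(x)-x|<1. \tag{13}$$

As long as no element of $D$ is selected, the operations on $C$ are those of this run, by the argument of Lemma 1. An element of $D$ with noise $\xi$, re-evaluated at level $x$, then receives the score $x'=\psi(v(x))+\xi$.

We shall check that always

$$x'\le v(x)-1. \tag{14}$$

The next selection in $C$ has a level above $v(x)-1$, so (14) prevents the element from being selected while its key is fresh. The initial keys in $D$ are at most $k-2<g_1$. By induction on the operations, no element of $D$ is ever selected.

*The keys in $D$.* If $v(x)$ is in no row, (14) holds because $\xi\le M-1$. If $\xi\le0$, it holds by (12). So let $0<\xi<M-1$.

The first key is $b_0+\xi$. By (13), its value of $v$ lies in row 0 and determines digits $c$ and $h$. Put

$$\rho=\xi-3q^2c-3qh\in(-1,3q).$$

The next key is $b_1+5qc+\rho$. From then on, for $i<I$, two cases alternate.

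- If the key is $b_i+5qc+\rho$ with $i$ odd, then $v=b_i+5qc+j$ with $|j-\rho|<1$. So $-1\le j\le3q$, and the next key is $b_{i+1}+3qh+3c+(\rho-j)$.
- If the key is at distance less than 1 from $b_i+3qh+3c$ with $i$ even, then $v$ is at distance at most 1 from this integer. The next key is $b_{i+1}+5qc+\rho$.

In each case, including row 0, the new key is at most $b_{i+1}+5q^2-2=b_i-2\le v-1$. This proves (14).

The $I+1$ keys just described all exceed $b_I-1\ge1\ge g_k$. Each is therefore re-evaluated before the run ends. An element of $D$ has $0<\xi<M-1$ with probability $(M-1)\Phi/k\ge2q^3\Phi/k$, independently of the clock. Hence

$$\mathbf E\,N\ge\frac12\Big\lfloor\frac n2\Big\rfloor\frac{2q^3\Phi}{k}\cdot\frac{k}{7q^2}=\Omega\big(n\Phi\kappa^{1/3}\big).\qquad\square$$

Theorems 2, 3 and 4 together determine the cost of (AG) on additive instances when $9\le\Phi\le k$ and $n\ge4k^2$. For every defect $\varepsilon\in[0,\infty]$, the largest possible expected number of evaluations is

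$$\Theta\Big(n\Phi\,\big[\log(1+k/\Phi)+\big(k\min(\varepsilon,1/\Phi)\big)^{1/3}\big]\Big).$$

(When $\kappa<27$, the first term dominates up to a constant and Theorem 2 suffices.) Submodularity, which was used in [1] to prove that (AG) is correct, thus also governs its speed: it turns a cube root of $k$ into a logarithm.

Two questions remain open. Theorem 4 needs a large ground set and does not use a network instance, so the exponent $4/3$ may not be the best possible for example 2. Also, condition (S2) requires noise that is private to each element. Our theorems do not cover perturbations confined to shared data, such as the weights of the customers.
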